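# Eliminating Temporal Variables in a Negation-Free Description Logic of Actions and Plans Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

The interval Description Logic $\mathcal{TL}$ of Artale and Franconi describes plans by networks of explicit temporal variables. This paper asks when the variables can be removed, that is, when a concept has an equivalent in the modal notation of Halpern and Shoham. Over dense unbounded linear time, the question is shown to be undecidable if the variable-free concept must be negation-free, even when it may use disjunction and universal temporal quantifiers. The same holds if it may use non-temporal negation but only existential temporal quantifiers. When an equivalent of either kind exists, its temporal depth has no computable bound. These results hold for concepts built from names, conjunction and basic Allen relations, with no features and no terminology, although equivalence between such concepts is decidable. Every concept used in the reduction has a variable-free equivalent of constant depth with one negated temporal subconcept. Thus a single negation gives a non-recursive gain in succinctness. Decidability of elimination into the full Halpern–Shoham logic is left open.

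## 1. Introduction

Temporal knowledge about actions can be written in two styles. In the first, intervals are named by variables and related by a constraint network (Allen, 1983; Schmiedel, 1990). In the second, modal operators move from the current interval to a related one, and no interval has a name (Halpern & Shoham, 1991; Bettini, 1997). The second style is closer to the usual syntax of Description Logics.

Artale and Franconi (1998) choose the first style for their logics of actions and plans. In their Section 4.1.1 they defend this choice with a pattern of three mutually constrained intervals, and remark that the variables can be given up at a cost in expressivity. They also give a normalization procedure that deletes certain redundant variables. It is natural to ask whether normalization can be carried further, so that a plan is put in variable-free form whenever it has one.

For ordinary conjunctive queries the analogous task is well understood. A query has an acyclic equivalent exactly when its minimal equivalent subquery is acyclic, so the question is decidable and the answer is never larger than the input. Concepts of the basic temporal language $\mathcal{TL}$ are conjunctive queries over intervals, and one might expect them to behave similarly.

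This paper shows that they do not. Time is assumed throughout to be a dense linear order without endpoints. From a tiling system $\Theta$ we compute a $\mathcal{TL}$ concept $C_\Theta$ with no features, only basic Allen relations, and at most seven variables per quantifier. It has three properties.

1. If $\Theta$ does not tile the plane, then $C_\Theta$ is equivalent to a variable-free concept built from names, conjunction and existential quantifiers.
2. If $\Theta$ tiles the square of side $4k+1$, then $C_\Theta$ has no variable-free equivalent of depth at most $k$ that is either negation-free, or existential with only non-temporal negation.
3. In all cases, $C_\Theta$ has a variable-free equivalent of constant depth in which one temporal concept is negated.

By the first two properties, eliminability into these languages is undecidable and its cost is non-recursive. The third shows that the restriction on negation is essential to the construction.

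Section 2 fixes the languages, and Section 3 defines $C_\Theta$. Section 4 proves the first and third properties, and Section 5 proves the second. The consequences are drawn in Section 6. Section 7 discusses earlier work and the origin of the techniques, and Section 8 lists what remains open.

## 2. Temporal Concepts with and without Variables

### 2.1 Syntax

By $\mathcal{TL}$ we mean the feature-free part of the language $\mathcal{TL}\text{-}\mathcal F$ of Artale and Franconi. Its concepts are built from concept names and $\top$ by conjunction, qualification $C@x$, and quantification $\Diamond(\overline X)\,\overline{Tc}.\,C$. Here $\overline{Tc}$ is a list of Allen constraints on the variables $\overline X$ and the current interval $\sharp$.

For a non-empty set $\rho$ of basic Allen relations, put
$$\langle\rho\rangle C\doteq\Diamond x\,(\sharp\,(\rho)\,x).\,C@x,$$
and let $[\rho]C$ be its universal counterpart.

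**Definition 2.1 (Variable-free languages)**

- $\mathcal V$ *is the closure of the concept names under $\sqcap$ and $\langle r\rangle$, with $r$ a basic relation.*
- $\mathcal V^+$ *is the closure of the non-temporal $\mathcal{FU}$ concepts under $\sqcap,\sqcup,\langle\rho\rangle,[\rho]$.*
- $\mathcal V^\exists$ *is the closure of the non-temporal $\mathcal{ALCF}$ concepts under $\sqcap,\sqcup,\langle\rho\rangle$.*
- $\mathcal{HS}$ *is the closure of the concept names under $\neg,\sqcap,\sqcup,\langle\rho\rangle,[\rho]$.*

*The* depth *of a concept is its nesting depth of temporal operators.*

Here $\mathcal{FU}$ has names, $\top$, $\sqcap$, $\sqcup$, feature selection and feature agreement, while $\mathcal{ALCF}$ adds negation and roles. Thus $\mathcal V^\exists$ contains the variable-free parts of all three logics $\mathcal{TL}\text{-}\mathcal F$, $\mathcal{TLU}\text{-}\mathcal{FU}$ and $\mathcal{TL}\text{-}\mathcal{ALCF}$. The language $\mathcal V^+$ contains the homogeneity operator $\nabla C=[=,\mathsf{si},\mathsf{di},\mathsf{fi}]C$.

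Three abbreviations are used throughout:
$$\mathsf LC\doteq\langle\mathsf{mi}\rangle\langle\mathsf m\rangle C,\qquad \mathsf RC\doteq\langle\mathsf m\rangle\langle\mathsf{mi}\rangle C,\qquad \mathsf SC\doteq\langle\mathsf d\rangle\langle\mathsf{di}\rangle C.$$
They say, respectively, that $C$ holds at some interval with the same left endpoint, at some interval with the same right endpoint, and somewhere. The witness may be the current interval.

#### 2.1.1 An Introductory Example

Let $\mathit{Cycle}$ say that there are intervals $[x,v],[x,w],[u,v],[u,w]$ satisfying $A,B,P,Q$, respectively. A variable-free concept can walk along such intervals:
$$\mathit{Walk}\doteq\mathsf S\bigl(A\sqcap\mathsf L(B\sqcap\mathsf R(Q\sqcap\mathsf L(P\sqcap\mathsf RA)))\bigr).$$
The walk need not end where it began. If it does not, there are two distinct $A$-intervals. This is expressed by $\mathit{Two}\doteq\mathsf S(A\sqcap\langle\rho\rangle A)$, where $\rho$ contains every basic relation except equality. Hence
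$$\mathit{Cycle}\sqcup\mathit{Two}\equiv\mathit{Walk}\sqcup\mathit{Two}.$$

Our construction replaces $\mathit{Two}$ by a list of patterns so chosen that, if they are all absent, the walks can fail to close only by tiling the plane. It then removes the disjunction.

### 2.2 Semantics

A *temporal structure* is a dense linear order without endpoints. Its intervals are the pairs $[y,z]$ with $y<z$. The interval $[y,z]$ stands to $[y',z']$ in the relation

- $\mathsf b$ if $z<y'$, and $\mathsf m$ if $z=y'$;
- $\mathsf o$ if $y<y'<z<z'$, and $\mathsf d$ if $y'<y$ and $z<z'$;
- $\mathsf s$ if $y=y'$ and $z<z'$, and $\mathsf f$ if $y'<y$ and $z=z'$.

The remaining basic relations are equality and the converses $\mathsf a,\mathsf{mi},\mathsf{oi},\mathsf{di},\mathsf{si},\mathsf{fi}$.

The quantifier $\Diamond$ chooses intervals satisfying its constraints, and $C@x$ evaluates $C$ with $x$ as the current interval. Two concepts are *equivalent* if they have the same extension at every interval of every interpretation. Unless stated otherwise, the results hold both when one temporal structure is fixed and when all are allowed.

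A *labelling* $\lambda$ assigns a set of concept names to each interval. An interpretation and an individual determine a labelling, and this labelling decides the truth of all concepts without features and roles. Conversely, a labelling can be read as an interpretation with one individual and empty features and roles. The truth of a non-temporal concept at $I$ then depends only on $\lambda(I)$, and does so monotonically for $\mathcal{FU}$ concepts. In particular, negation-free concepts remain true when labels are added.

A labelling is *finite* if it assigns finitely many labels in all. Dense linear orders without endpoints have effective quantifier elimination. Consequently, truth at an interval of a finite labelling is decidable. It depends only on the labels and the relative order of the endpoints involved, and not on the temporal structure.

This also shows that equivalence in $\mathcal{TL}$ is decidable. The witnesses of a concept $C$ can be arranged around $\sharp$ in finitely many ways. By monotonicity, $C\sqsubseteq D$ holds exactly when $D$ is true in each arrangement, with only the labels that $C$ requires.

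## 3. The Plan Associated with a Tiling System

A *tiling system* is a triple $\Theta=(T,\mathit{Hor},\mathit{Ver})$, where $T$ is a finite non-empty set and $\mathit{Hor},\mathit{Ver}\subseteq T\times T$. A *tiling* of a subset of $\mathbb Z^2$ is a map $\theta$ from that subset to $T$ such that, whenever the values are defined,
$$(\theta(\alpha,\beta),\theta(\alpha,\beta+1))\in\mathit{Hor},\qquad(\theta(\alpha,\beta),\theta(\alpha+1,\beta))\in\mathit{Ver}.$$
The set of systems that tile $\mathbb Z^2$ is undecidable, and indeed $\Pi^0_1$-complete (Berger, 1966). Fix $\Theta$, and let $\mathcal N$ be the disjoint union of $\{1,2,3\}$ and $T$.

### 3.1 The Cyclic Pattern

The graph $\Gamma$ consists of one four-cycle for each $i\in\mathcal N$, all passing through a common vertex $\mathbf o$. Its *left* vertices are $\mathbf o$ and the $\mathbf u_i$. Its *right* vertices are the $\mathbf v_i$ and $\mathbf w_i$. Its edges, which also serve as concept names, are
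$$A_i=(\mathbf o,\mathbf v_i),\qquad B_i=(\mathbf o,\mathbf w_i),\qquad P_i=(\mathbf u_i,\mathbf v_i),\qquad Q_i=(\mathbf u_i,\mathbf w_i).$$

**Definition 3.1 (Occurrence)** *An* occurrence *in a labelling is a map $h$ from the vertices of $\Gamma$ to time points such that, for every edge $E=(g,g')$, the pair $[h(g),h(g')]$ is an interval labelled $E$.*

The map need not be injective. In particular, a single interval carrying every edge name yields an occurrence: send all left vertices to its left endpoint and all right vertices to its right endpoint.

### 3.2 Defects

For $i\in\mathcal N$ and any concept $K$, define
$$\begin{aligned}
\mathit{Up}_i&\doteq Q_i\sqcap\langle\mathsf{di},\mathsf{fi}\rangle P_i, &
Z_i^0&\doteq\mathsf L\bigl(A_i\sqcap\mathsf R(P_i\sqcap\mathsf L\,\mathit{Up}_i)\bigr),\\
\mathit{Dn}_i&\doteq P_i\sqcap\langle\mathsf d,\mathsf f\rangle Q_i, &
Z_i^1&\doteq\mathsf L\bigl(A_i\sqcap\mathsf R\,\mathit{Dn}_i\bigr),
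\end{aligned}$$
$$\mathsf N_iK\doteq\mathsf L\bigl(B_i\sqcap\mathsf R(Q_i\sqcap\mathsf L(P_i\sqcap\mathsf R(A_i\sqcap K)))\bigr).$$
The truth of $Z_i^\varepsilon$ and $\mathsf N_iK$ depends only on the left endpoint of the current interval, so we speak of their truth at a point. The operator $\mathsf N_i$ walks once round the $i$-th cycle. The concepts $Z_i^0$ and $Z_i^1$ will give a bit to each point where this walk fails to close.

**Definition 3.2 (Defects)** *The* defects *are the following concepts, for all $i\in\mathcal N$, $\varepsilon\in\{0,1\}$ and $t,t'\in T$.*

- **(D1)** $E\sqcap\langle\mathsf{si},\mathsf{fi}\rangle E$, for every edge $E$.
- **(D2)** $E\sqcap\langle\mathsf{di}\rangle E$, for $E\in\{A_1,A_2,P_i,Q_i\}$.
- **(D3)** $A_i\sqcap\langle\mathsf{si}\rangle B_i$ and $P_i\sqcap\langle\mathsf{si}\rangle Q_i$.
- **(D4)** $B_i\sqcap\langle=,\mathsf{si}\rangle\bigl(\mathsf RP_i\sqcap\langle\mathsf{si}\rangle(\mathsf RQ_i\sqcap\langle=,\mathsf{si}\rangle A_i)\bigr)$.
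- **(D5)** $\mathit{Up}_i\sqcap\mathsf L\,\mathit{Dn}_i$.
- **(D6)** $A_1\sqcap Z_i^\varepsilon\sqcap\mathsf N_1Z_i^\varepsilon$ and $A_1\sqcap Z_1^\varepsilon\sqcap\mathsf N_iZ_1^\varepsilon$.
- **(D7)** $A_1\sqcap Z_1^\varepsilon\sqcap Z_2^\varepsilon$ and $A_1\sqcap Z_1^\varepsilon\sqcap Z_3^{1-\varepsilon}$.
- **(D8)** $A_3\sqcap Z_3^\varepsilon\sqcap\langle\mathsf{di}\rangle(A_3\sqcap Z_3^\varepsilon)$.
- **(D9)** $A_1\sqcap Z_1^0\sqcap\mathop{\sqcap}_{t\in T}Z_t^0$.
- **(D10)** $A_1\sqcap Z_1^0\sqcap Z_t^1\sqcap\mathsf N_1\mathsf N_2Z_{t'}^1$ if $(t,t')\notin\mathit{Hor}$, and $A_1\sqcap Z_1^0\sqcap Z_t^1\sqcap\mathsf N_3\mathsf N_1Z_{t'}^1$ if $(t,t')\notin\mathit{Ver}$.

*A labelling is* defect-free *if no defect holds at any interval.*

A *match* of a $\mathcal V$ concept is a choice of witnesses making it true at some interval. The *support* of the match is the set of intervals at which it tests a name. A set of intervals is *connected* if any two members are joined by a chain of members in which consecutive ones have a point in common.

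**Lemma 3.3 (Independent defects)** *One can compute $\mathcal V$ concepts $D_1,\dots,D_n$, with $n\ge2$ and depth bounded independently of $\Theta$, and finite labellings $\Delta_1,\dots,\Delta_n$ by edge names, such that:*

*(a) a labelling is defect-free iff no $D_l$ holds anywhere in it;*

*(b) each $D_l$ has an edge name as a conjunct;*

*(c) the support of every match of $D_l$ is connected and has at least two members;*

*(d) $D_l$ holds somewhere in $\Delta_{l'}$ iff $l=l'$.*

*Proof.* In every defect, replace each set of relations by one of its members, in all possible ways. The resulting list has bounded depth and satisfies (a) and (b).

For (c), consider first a defect other than (D4). Each of its operators $\mathsf L$, $\mathsf R$ and $\langle r\rangle$ leads from a tested interval to a tested interval that intersects it. At least one operator is $\langle r\rangle$ with $r$ different from equality. In (D4), every tested interval intersects the $B_i$-interval, and the $P_i$- and $Q_i$-intervals have different right endpoints.

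To obtain (d), call a labelling a *sample* of $D$ if it consists of exactly the labels tested in one match of $D$. Up to the order of endpoints there are finitely many samples, and they can be listed. Delete $D$ if, in each of its samples, some other concept still on the list holds somewhere. By monotonicity this preserves (a). Continue, one concept at a time, until no deletion is possible. Each remaining $D_l$ then has a sample $\Delta_l$ in which no other remaining concept holds.

Finally, two $A_1$-intervals with a common left endpoint form a defect. By (a), some $D_l$ mentions only $A_1$. Likewise some $D_l$ mentions only $P_1$, so $n\ge2$. □

### 3.3 Removing the Disjunction

Let $F$ be the conjunction of all edge names, and let $\mathit{Sel}$ be a new name. Put
$$G_l\doteq\langle\mathsf d\rangle\Bigl(\mathit{Sel}\sqcap\langle\mathsf{di}\rangle F\sqcap\mathop{\sqcap}_{l'\ne l}\langle\mathsf{di}\rangle D_{l'}\Bigr),\qquad G\doteq G_1\sqcap\dots\sqcap G_n.$$
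For a concept $K$ over the edge names, $K^G$ is obtained by replacing each name $E$ with $E\sqcap G$. For a labelling $\lambda$, the labelling $\lambda^G$ keeps only the edge names, and only on intervals where $G$ holds in $\lambda$. Thus $K^G$ holds at $I$ in $\lambda$ iff $K$ holds at $I$ in $\lambda^G$.

**Definition 3.4 (The plan $C_\Theta$)** *Let*
$$\begin{aligned}\mathit{Cyc}_i\doteq{}&\Diamond(x_1\,x_2\,x_3\,x_4\,u\,v\,w)\ (\sharp\ \mathsf m\ x_1)(\sharp\ \mathsf m\ x_2)(u\ \mathsf m\ x_3)(u\ \mathsf m\ x_4)\\&\quad(x_1\ \mathsf m\ v)(x_3\ \mathsf m\ v)(x_2\ \mathsf m\ w)(x_4\ \mathsf m\ w).\\&\quad(A_i@x_1\sqcap B_i@x_2\sqcap P_i@x_3\sqcap Q_i@x_4),\end{aligned}$$
*and let $C_\Theta\doteq\bigl(\mathsf S\mathop{\sqcap}_{i\in\mathcal N}\mathit{Cyc}_i\bigr)^G$.*

The constraints of $\mathit{Cyc}_i$ only identify endpoints. Therefore the truth of $C_\Theta$ is independent of the current interval, and
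$$C_\Theta\text{ holds in }\lambda\quad\text{iff}\quad\lambda^G\text{ has an occurrence.}\tag{1}$$

**Lemma 3.5 (Absorption of defects)** *If $\lambda^G$ is not defect-free, then $C_\Theta$ holds in $\lambda$.*

*Proof.* Some $D_l$ holds at an interval $I$ in $\lambda^G$, and hence in $\lambda$. By Lemma 3.3(b), $I$ has a label in $\lambda^G$, so $G$ holds at $I$. Let $J$ be a witness for $G_l$ at $I$. Then $J$ satisfies $\mathit{Sel}$, $\langle\mathsf{di}\rangle F$, and $\langle\mathsf{di}\rangle D_{l'}$ for all $l'\neq l$. Through $I$ it also satisfies $\langle\mathsf{di}\rangle D_l$.

Take an interval $I'$ during $J$ that satisfies $F$. The interval $J$ witnesses every conjunct of $G$ at $I'$. So $I'$ carries all edge names in $\lambda^G$, which gives an occurrence. □

## 4. Eliminating the Variables

### 4.1 From Labellings to Tilings

The first step shows that, in the absence of defects, a walk that fails to close is visible to a variable-free concept.

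**Lemma 4.1 (Open walks)** *Suppose that a defect-free labelling has intervals $[x,v],[u,v],[u,w]$ labelled $A_i,P_i,Q_i$, and intervals $[x,w'],[u',w'],[u',v']$ labelled $B_i,Q_i,P_i$, respectively. Then $v\le w'$ and $v'\le w$. If $u<u'$, then $Z_i^0$ holds at $x$. If $u'<u$, then $Z_i^1$ holds at $x$.*

*Proof.* The absence of (D3) gives $v\le w'$, $v\le w$ and $v'\le w'$. If $w<v'$, then $v\le w<v'\le w'$. In that case (D4) holds at $[x,w']$, with successive witnesses $[x,v']$, $[x,w]$ and $[x,v]$. Hence $v'\le w$.

If $u<u'$, the interval $[u',v']$ witnesses $\mathit{Up}_i$ at $[u,w]$. If $u'<u$, the interval $[u',w']$ witnesses $\mathit{Dn}_i$ at $[u,v]$. □

**Definition 4.2 (Arc consistency)** *A labelling is* arc consistent *if there are non-empty sets $X_g$ of points, one for each vertex $g$, with the following property. For every edge $E=(g,g')$, the left endpoints of the $E$-intervals form exactly $X_g$, and their right endpoints form exactly $X_{g'}$.*

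**Proposition 4.3 (Extraction of a tiling)** *If some arc consistent, defect-free labelling has no occurrence, then $\Theta$ tiles $\mathbb Z^2$.*

*Proof.* Write $X=X_{\mathbf o}$ and $X_i=X_{\mathbf u_i}$. By (D1), the intervals labelled $A_i,B_i,P_i,Q_i$ are the graphs of bijections $a_i,b_i,p_i,q_i$ between the corresponding sets. By (D2), the maps $a_1,a_2,p_i,q_i$ are increasing. Define bijections
$$\varphi_i=p_i^{-1}a_i:X\to X_i,\qquad\kappa_i=q_i^{-1}b_i:X\to X_i,\qquad\iota_i=\varphi_i^{-1}\kappa_i:X\to X.$$
If $K$ depends only on the left endpoint, then $\mathsf N_iK$ holds at $x\in X$ iff $K$ holds at $\iota_i x$. A point fixed by every $\iota_i$ would give an occurrence, so there is no such point.

i) *Partners.* Call two elements $u<u'$ of $X_i$ *partners* if $p_i(u')\le q_i(u)$. Then $u$ has a later partner iff $\mathit{Up}_i$ holds at $[u,q_i(u)]$. It has an earlier partner iff $\mathit{Dn}_i$ holds at $[u,p_i(u)]$. By (D5), it cannot have both.

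Suppose that $u<u''<u'$ in $X_i$, and that $u,u'$ are partners. Then
$$p_i(u'')<p_i(u')\le q_i(u)<q_i(u''),$$
so $u''$ has partners on both sides. This is impossible. Hence partners are consecutive in $X_i$, and each element has at most one partner.

Say that $x$ has *$i$-bit* $\varepsilon$ if $Z_i^\varepsilon$ holds at $x$. Bit 0 means that $\varphi_ix$ has a later partner, and bit 1 means that it has an earlier one. So $x$ has at most one $i$-bit. By Lemma 4.1, the points $\varphi_ix$ and $\kappa_ix=\varphi_i\iota_ix$ are equal or partners. In particular, $x$ has an $i$-bit whenever $\iota_ix\ne x$.

ii) *No walk closes.* Let $x\in X$. Some $\iota_i$ moves $x$, so $x$ has an $i$-bit. By the first half of (D6), $\iota_1x\ne x$. Then $x$ has a 1-bit, and the second half of (D6) gives $\iota_jx\ne x$ for every $j$.

Thus every point has all its bits, and $\varphi_j\iota_jx$ is always the partner of $\varphi_jx$. It follows that $\iota_j$ is an involution that changes the $j$-bit.

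iii) *The horizontal step.* Call $x$ *black* if its 1-bit is 0, and *white* otherwise. By (D7), the 2-bit is the opposite of the 1-bit, and the 3-bit equals the 1-bit. Hence each of $\iota_1,\iota_2,\iota_3$ exchanges black and white.

The maps $\varphi_1$ and $\varphi_2$ are order isomorphisms. So $\iota_1$ sends each black point to its immediate successor in $X$, and $\iota_2$ does the same for each white point. Therefore $\sigma=\iota_2\iota_1$ is a permutation of the black points that sends each one to the next black point.

iv) *The vertical step.* By (D8), $\varphi_3$ is increasing on the black points and on the white points. Let $x<x'$ be black. Then $\varphi_3x<\varphi_3x'$. Their immediate successors in $X_3$ are $\varphi_3\iota_3x$ and $\varphi_3\iota_3x'$, which are in the same order. Hence $\iota_3x<\iota_3x'$.

On white points, $\iota_1$ is the predecessor map and is also increasing. So $\tau=\iota_1\iota_3$ is an order automorphism of the black points. An order automorphism preserves immediate successors, and thus $\tau\sigma=\sigma\tau$.

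v) *Tiles.* By (D9), every black $x$ has $t$-bit 1 for some $t\in T$. Choose one such $t$ and call it $t(x)$. By (D10),
$$(t(x),t(\sigma x))\in\mathit{Hor},\qquad(t(x),t(\tau x))\in\mathit{Ver}.$$
For any black $x_0$, the map $\theta(\alpha,\beta)=t(\tau^\alpha\sigma^\beta x_0)$ is therefore a tiling of $\mathbb Z^2$. □

### 4.2 Elimination without Negation

The graph $\Gamma$ is unfolded into $\mathcal V$ concepts by
$$W_E^0\doteq E,\qquad W_E^{k+1}\doteq E\sqcap\mathop{\sqcap}_{E'}\mathsf L\,W_{E'}^k\sqcap\mathop{\sqcap}_{E''}\mathsf R\,W_{E''}^k.$$
Here $E'$ ranges over the edges with the same left vertex as $E$, and $E''$ over those with the same right vertex. Both ranges include $E$. By induction, $W_E^{k+1}\sqsubseteq W_E^k$, and the $E$-interval of an occurrence satisfies every $W_E^k$.

**Theorem 4.4 (Conjunctive elimination)** *If $\Theta$ does not tile $\mathbb Z^2$, then for some $k$ the plan $C_\Theta$ is equivalent, over all temporal structures, to the $\mathcal V$ concept $(\mathsf S\,W_{A_1}^k)^G$.*

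*Proof.* By (1), each of these concepts subsumes $C_\Theta$. Suppose that the converse fails for every $k$.

A labelling is a first-order structure with a linear order and one binary predicate for each name. All the concepts involved have first-order translations, and the class of temporal structures is first-order axiomatizable. By compactness, there is a labelling $\lambda$ in which $C_\Theta$ is false, and an interval $I_0$ that satisfies every $W_{A_1}^k$ in $\lambda^G$. By (1) and Lemma 3.5, $\lambda^G$ has no occurrence and is defect-free.

Let $\mu$ give the label $E$ to the intervals that satisfy every $W_E^k$ in $\lambda^G$. Since $\mu$ is contained in $\lambda^G$, it too has no occurrence and is defect-free.

Suppose that $E\in\mu(I)$ and that $E'$ has the same left vertex as $E$. For each $k$, some interval with the same left endpoint as $I$ satisfies $W_{E'}^k$. By (D1), only one $E'$-interval of $\lambda^G$ has that left endpoint. It therefore serves for every $k$, and has the label $E'$ in $\mu$. The same argument applies to right vertices.

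So the edges incident with a vertex have the same set of endpoints there. These sets are non-empty, because $A_1\in\mu(I_0)$ and $\Gamma$ is connected. Hence $\mu$ is arc consistent, and Proposition 4.3 gives a tiling, contrary to the hypothesis. □

### 4.3 Elimination with Negation

**Theorem 4.5 (One negation suffices)** *For every $\Theta$, the plan $C_\Theta$ is equivalent to the $\mathcal{HS}$ concept*
$$H_\Theta\doteq\Bigl(\mathsf SD_1\sqcup\dots\sqcup\mathsf SD_n\sqcup\mathsf S\bigl(W_{A_1}^3\sqcap\neg\bigsqcup_{i,\varepsilon}Z_i^\varepsilon\bigr)\Bigr)^G,$$
*whose depth is bounded independently of $\Theta$.*

*Proof.* The depth bound follows from the definitions and Lemma 3.3. If $\lambda^G$ has a defect, both concepts hold by Lemmas 3.3(a) and 3.5. Assume then that $\lambda^G$ is defect-free, and work in $\lambda^G$.

"$\Rightarrow$" Let $h$ be an occurrence, and put $x=h(\mathbf o)$. Its $A_1$-interval satisfies $W_{A_1}^3$. If some $Z_i^\varepsilon$ held at $x$, then following the first cycle of $h$ would show that $\mathsf N_1Z_i^\varepsilon$ holds at $x$. This would be the defect (D6).

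"$\Leftarrow$" Suppose that $W_{A_1}^3$ holds at an interval starting at $x$, and that no $Z_i^\varepsilon$ holds at $x$. For each $i$, the concept $W_{A_1}^3$ supplies the six intervals of Lemma 4.1, and that lemma gives $u=u'$. Then $[x,v],[x,w'],[u,v],[u,w']$ realize the $i$-th cycle. Together these cycles form an occurrence. □

## 5. The Lower Bound

Suppose that $\theta$ tiles the square $\{-2k,\dots,2k\}^2$. We construct two finite labellings over $\mathbb Q$. The plan $C_\Theta$ is true in the first and false in the second, but every concept of depth at most $k$ in $\mathcal V^+$ or $\mathcal V^\exists$ transfers from the first to the second.

### 5.1 The Two Labellings

Extend $\theta$ arbitrarily to a map $\mathbb Z^2\to T$. Order the triples $x=(\alpha,\beta,\gamma)\in\mathbb Z^2\times\{0,1\}$ lexicographically. The *height* of $x$ is $\max(|\alpha|,|\beta|)$. In this section, $X$ denotes the set of triples of height at most $2k$.

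Define involutions on all triples by
$$\begin{aligned}
\iota_1\text{ and }\iota_t\ (t\in T):&\quad(\alpha,\beta,0)\leftrightarrow(\alpha,\beta,1),\\
\iota_2:&\quad(\alpha,\beta,1)\leftrightarrow(\alpha,\beta+1,0),\\
\iota_3:&\quad(\alpha,\beta,0)\leftrightarrow(\alpha+1,\beta,1).
\end{aligned}$$
Give $x$ the 1-bit $\gamma$, the 2-bit $1-\gamma$ and the 3-bit $\gamma$. Its $t$-bit is $1-\gamma$ if $\theta(\alpha,\beta)=t$, and $\gamma$ otherwise.

An *$i$-pair* is a set $\{x,\iota_ix\}$ with $x\in X$. It has one member of each $i$-bit. The $i$-pairs are ordered according to their members of $i$-bit 0.

Choose consecutive half-open segments of $\mathbb Q$ with rational endpoints: first $O$, then one segment $U_i$ for each $i$, then one segment $Y_i$ for each $i$. Their union is the *core*. The following *marked points* are placed in the interiors of these segments.

- The elements of $X$ are placed in $O$, in their order.
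- The $i$-pairs are treated in their order, from left to right. For a pair $\{x,x'\}$ in which $x$ has $i$-bit 0, place $u_i(x)<u_i(x')$ in $U_i$, and place $v_i(x)<v_i(x')<w_i(x)<w_i(x')$ in $Y_i$.

The labelling $\mu_1$ consists of
$$\begin{aligned}
&A_i\text{ on }[x,v_i(x)], && B_i\text{ on }[x,w_i(\iota_ix)], &&\text{for }x\in X;\\
&P_i\text{ on }[u_i(x),v_i(x)], && Q_i\text{ on }[u_i(x),w_i(x)], &&\text{for }x\text{ in an }i\text{-pair}.
\end{aligned}$$

**Lemma 5.1 (Correctness of the encoding)** *The labelling $\mu_1$ is defect-free and has no occurrence.*

*Proof.* Each name defines a partial bijection, and those defined by $P_i$ and $Q_i$ are increasing. So are those defined by $A_1$ and $A_2$, since for $i=1,2$ a pair consists of consecutive triples with $i$-bit 0 first. This excludes (D1) and (D2).

The four points of a pair are consecutive among the marked points of $Y_i$, with both $v_i$-points before both $w_i$-points. This excludes (D3) and (D4).

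The same arrangement shows that $\mathit{Up}_i$ holds exactly on the $Q_i$-intervals of triples with $i$-bit 0, and $\mathit{Dn}_i$ exactly on the $P_i$-intervals of triples with $i$-bit 1. This excludes (D5). It also shows that $Z_i^\varepsilon$ holds at $x\in X$ iff $x$ was given the $i$-bit $\varepsilon$.

The walk $\mathsf N_i$ from $x$ can end only at $\iota_ix$, and only if $\iota_ix\in X$. The map $\iota_1$ changes every bit, and every $\iota_i$ changes the 1-bit. This excludes (D6). The definition of the bits excludes (D7) and (D9).

The map $\iota_3$ is increasing from the triples with $\gamma=0$ to those with $\gamma=1$. Hence $v_3$ is increasing on each of these two classes, which excludes (D8).

Next, $\iota_2\iota_1(\alpha,\beta,0)=(\alpha,\beta+1,0)$ and $\iota_1\iota_3(\alpha,\beta,0)=(\alpha+1,\beta,0)$. A triple $(\alpha,\beta,0)$ has $t$-bit 1 only for $t=\theta(\alpha,\beta)$. An instance of (D10) would therefore be a mismatch of $\theta$ inside the square.

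Finally, an occurrence with $h(\mathbf o)=x$ would have to send $\mathbf u_1$ both to $u_1(x)$ and to $u_1(\iota_1x)$. These points are distinct. □

The labelling $\mu_0$ is a single copy of $\Gamma$. Choose interior points $y_{\mathbf o}\in O$, $y_{\mathbf u_i}\in U_i$, and $y_{\mathbf v_i}<y_{\mathbf w_i}$ in $Y_i$. Each edge $E=(g,g')$ labels $[y_g,y_{g'}]$.

Both labellings now receive the same surroundings. Let $\Phi$ be a single interval carrying all edge names. Place copies of the following labellings in disjoint closed *blocks*, from left to right:
$$\Delta_{n-1},\dots,\Delta_1,\quad\Phi,\quad\text{the core},\quad\Phi,\quad\Delta_n,\dots,\Delta_2.$$
For each $l$, give the label $\mathit{Sel}$ to an interval $J_l$ whose endpoints lie outside all blocks. The blocks inside $J_l$ are the core, the left copies of $\Delta_1,\dots,\Delta_{l-1}$, the right copies of $\Delta_{l+1},\dots,\Delta_n$, and the copies of $\Phi$ that lie between these.

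Since $n\ge2$, every $J_l$ contains a copy of $\Phi$. The interval $J_1$ contains no block to the left of the core, and $J_n$ contains none to its right. Let $\lambda_0$ and $\lambda_1$ be the resulting labellings, with $\mu_0$ and $\mu_1$ respectively in the core.

**Lemma 5.2 (Separation)** *The plan $C_\Theta$ is true in $\lambda_0$ and false in $\lambda_1$.*

*Proof.* In $\lambda_0$, the interval $J_l$ witnesses $G_l$ at every interval of the core. So the copy of $\Gamma$ survives in $\lambda_0^G$.

Consider a match of $D_l$ in $\lambda_1$. Its support is connected, and therefore lies in one block. That block is not the core, by Lemma 5.1. It is not a copy of $\Phi$, since the support has at least two members. By Lemma 3.3(d), it is a copy of $\Delta_l$. By Lemma 3.3(b), the interval at which $D_l$ holds lies in that block too.

Hence $J_l$ does not satisfy $\langle\mathsf{di}\rangle D_l$, and cannot witness $G_{l'}$ for any $l'\ne l$. It follows that $G$ holds only at intervals lying inside all of $J_1,\dots,J_n$. The only block inside all of them is the core. So $\lambda_1^G$ is contained in $\mu_1$ and has no occurrence. □

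### 5.2 Transferring Variable-Free Concepts

A *placement* $\pi$ with *base* $x\in X$ assigns marked points to the vertices of $\Gamma$. It sends $\mathbf o$ to $x$. It sends $\mathbf u_i,\mathbf v_i,\mathbf w_i$ respectively to one of the two $u_i$-, $v_i$- and $w_i$-points of the $i$-pair of $x$, with all these choices independent. The *height* of $\pi$ is that of its base. A placement *respects* the edge $E=(g,g')$ if $[\pi(g),\pi(g')]$ has the label $E$ in $\lambda_1$.

Each vertex $g$ has a *cell*, a half-open segment with $y_g$ in its interior. The cell of $\mathbf o$ is $O$, and that of $\mathbf u_i$ is $U_i$. The cells of $\mathbf v_i$ and $\mathbf w_i$ are obtained by cutting $Y_i$ at a rational point strictly between $y_{\mathbf v_i}$ and $y_{\mathbf w_i}$.

Marked points have cells too. The cell of a point of $X$ is $O$, and that of a $u_i$-point is $U_i$. For each $i$-pair, fix a rational point strictly between its $v_i$-points and its $w_i$-points, and cut $Y_i$ there. The whole left part is the cell of both its $v_i$-points, and the whole right part is the cell of both its $w_i$-points.

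For every placement $\pi$, the cells of the points $\pi(g)$ partition the core, in the same order as the cells of the vertices $g$.

**Lemma 5.3 (Exchange)** *Let $\pi$ have height less than $2k$, and let $g,g'$ be adjacent vertices, in either order. There is a placement $\pi'$ that respects the edge between them, agrees with $\pi$ at $g$, and sends $g'$ to a point with the same cell as $\pi(g')$. Its height exceeds that of $\pi$ by at most one.*

*Proof.* Let the edge have index $i$, and let $x$ be the base. Both $x$ and $\iota_ix$ belong to $X$. Their pair has two points for each vertex of the $i$-th cycle, the two points for $\mathbf o$ being $x$ and $\iota_ix$. The edge name matches the two points for $g$ with the two points for $g'$, and the latter have the same cell.

Let $\pi'(g')$ be the point matched with $\pi(g)$, and keep the other values on the $i$-th cycle. If the base is unchanged, keep all remaining values. Otherwise the base has become $\iota_ix$, which has the same $i$-pair, and the values on the other cycles are chosen afresh. □

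For each marked point $z$ associated with a vertex $g$, fix a strictly increasing map $f_z$ from the cell of $g$ into the cell of $z$, with $f_z(y_g)=z$. The choice depends on the language under consideration.

- For $\mathcal V^+$, let $f_z$ be onto. A piecewise linear map will do.
- For $\mathcal V^\exists$, let the range of $f_z$ contain no marked point except $z$. A linear map into a small neighbourhood of $z$ will do.

Let $f_\pi$ be $f_{\pi(g)}$ on the cell of each vertex $g$, and the identity outside the core. This map is strictly increasing on $\mathbb Q$, and is a bijection in the $\mathcal V^+$ case.

Say that $\pi$ *fits* an interval $I$ if, whenever the endpoints of $I$ lie in the cells of adjacent vertices, $\pi$ respects the edge between those vertices.

Call the relations $\mathsf s,\mathsf{si},\mathsf f,\mathsf{fi},\mathsf m,\mathsf{mi}$ *elementary*. An elementary step keeps one endpoint of the current interval, and chooses a new point in a prescribed position relative to the two old endpoints.

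**Proposition 5.4 (Transfer)** *Let $K$ be a concept of $\mathcal V^+$ or $\mathcal V^\exists$ of depth at most $e$, in which every temporal operator has a single elementary relation. Let $\pi$ have height at most $2k-e$ and fit $I$. If $K$ holds at $I$ in $\lambda_0$, then it holds at $f_\pi(I)$ in $\lambda_1$.*

*Proof.* By induction on $K$. Conjunction and disjunction are immediate.

i) *Non-temporal concepts.* A labelled interval of $\lambda_0$ either has both endpoints outside the core, or is $[y_g,y_{g'}]$ for an edge $(g,g')$. In the first case $f_\pi$ fixes it. In the second, the fact that $\pi$ fits it ensures that its label is preserved. So $\lambda_0(I)\subseteq\lambda_1(f_\pi(I))$, which suffices for $\mathcal V^+$.

For $\mathcal V^\exists$ the two sets are equal. Indeed, a labelled interval of $\lambda_1$ either has both endpoints outside the core, or joins marked points associated with the ends of an edge $E=(g,g')$. In the latter case $E$ is its only label. If this interval is $f_\pi(I)$, then the choice of the maps $f_z$ forces $I=[y_g,y_{g'}]$, which also has the label $E$.

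ii) *$K=\langle r\rangle K'$.* Let $I'$ be a witness at $I$. Let $y$ be the endpoint it shares with $I$, and let $y'$ be its other endpoint. If $\pi$ fits $I'$, use the induction hypothesis and the fact that $f_\pi$ preserves Allen relations.

Otherwise $y$ and $y'$ lie in the cells of adjacent vertices $g$ and $g'$, and $\pi$ does not respect the edge between them. Since $\pi$ fits $I$, neither endpoint of $I$ lies in the cell of $g'$. Take $\pi'$ from Lemma 5.3. It fits $I'$, has height at most $2k-(e-1)$, and satisfies $f_{\pi'}(y)=f_\pi(y)$.

The points $f_{\pi'}(y')$ and $f_\pi(y')$ both lie in the cell of $\pi(g')$, which contains no endpoint of $f_\pi(I)$. They therefore compare in the same way with both endpoints of $f_\pi(I)$. So $f_\pi(I)$ stands in the relation $r$ to $f_{\pi'}(I')$, and the latter satisfies $K'$ by induction.

iii) *$K=[r]K'$.* This case arises only for $\mathcal V^+$, where $f_\pi$ is a bijection. Let $f_\pi(I)$ stand in the relation $r$ to $J$. Then $J=f_\pi(I')$ for an interval $I'$ with $I\,r\,I'$. If $\pi$ fits $I'$, the induction hypothesis applies directly.

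Otherwise take $y,y',g,g',\pi'$ as in ii). The maps $f_\pi$ and $f_{\pi'}$ send the cell of $g'$ onto the same segment. Hence some $y^*$ in that cell has $f_{\pi'}(y^*)=f_\pi(y')$. Let $I^*$ be the interval with endpoints $y$ and $y^*$.

The cell of $g'$ contains no endpoint of $I$, so $I\,r\,I^*$. Thus $K'$ holds at $I^*$ in $\lambda_0$. Moreover, $\pi'$ fits $I^*$ and $f_{\pi'}(I^*)=J$. By induction, $K'$ holds at $J$ in $\lambda_1$. □

**Theorem 5.5 (Depth lower bound)** *If $\Theta$ tiles the square of side $4k+1$, then no concept of $\mathcal V^+$ or $\mathcal V^\exists$ of depth at most $k$ is equivalent to $C_\Theta$. This holds over every temporal structure, even if only finite labellings are considered.*

*Proof.* Suppose that $K$ is such a concept. Split each set of relations into basic ones, using $\sqcup$ for existential operators and $\sqcap$ for universal ones, and omit the operators for equality. Write $r;r'$ for a step along $r$ followed by a step along $r'$. Then
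$$\mathsf b=\mathsf m;\mathsf m,\quad\mathsf a=\mathsf{mi};\mathsf{mi},\quad\mathsf d=\mathsf s;\mathsf f,\quad\mathsf{di}=\mathsf{si};\mathsf{fi},\quad\mathsf o=\mathsf{fi};\mathsf s,\quad\mathsf{oi}=\mathsf{si};\mathsf f.$$
So $K$ can be rewritten, in the same language, with elementary relations only and depth at most $2k$.

Take an interval $I$ outside the core and a placement with base $(0,0,0)$. This placement fits $I$, and its map fixes $I$. By Lemma 5.2, $K$ holds at $I$ in $\lambda_0$. By Proposition 5.4, it holds at $I$ in $\lambda_1$, where $C_\Theta$ is false. This is a contradiction.

Both labellings are finite, so by Section 2.2 the argument applies to every temporal structure. □

## 6. Undecidability and Succinctness

**Theorem 6.1 (Undecidability of variable elimination)** *Let $\mathcal L$ be a language with $\mathcal V\subseteq\mathcal L\subseteq\mathcal V^+\cup\mathcal V^\exists$. Over dense unbounded linear time, it is undecidable whether a $\mathcal{TL}$ concept has an equivalent in $\mathcal L$. This holds for concepts with basic Allen relations only and at most seven variables per quantifier.*

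*If membership in $\mathcal L$ is decidable and equivalence is taken over all temporal structures, the problem is $\Sigma^0_1$-complete.*

*Proof.* If $\Theta$ does not tile the plane, Theorem 4.4 gives an equivalent of $C_\Theta$ in $\mathcal V$. If it does, then it tiles every square, and Theorem 5.5 excludes an equivalent in $\mathcal L$. Berger's theorem gives $\Sigma^0_1$-hardness.

For the upper bound, equivalence over all temporal structures is first-order consequence from the axioms of dense unbounded linear order and the functionality of features. One can therefore enumerate candidate concepts together with proofs of equivalence. □

**Theorem 6.2 (Non-recursive cost)** *For every computable function $f$ there is a system $\Theta$ such that $C_\Theta$ has an equivalent in $\mathcal V$, but each of its equivalents in $\mathcal V^+\cup\mathcal V^\exists$ has depth greater than $f(|C_\Theta|+|H_\Theta|)$.*

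*Proof.* Suppose that this fails for $f$. Given $\Theta$, compute $k=f(|C_\Theta|+|H_\Theta|)$. If $\Theta$ tiles the plane, it tiles the square of side $4k+1$.

If it does not tile the plane, then $C_\Theta$ has an equivalent in $\mathcal V$ by Theorem 4.4. By assumption, it then has one of depth at most $k$ in $\mathcal V^+\cup\mathcal V^\exists$. By Theorem 5.5, $\Theta$ does not tile that square. A finite search would thus decide the tiling problem. □

Since $H_\Theta$ is equivalent to $C_\Theta$, Theorem 6.2 gives two non-recursive gains in succinctness over $\mathcal V^+$ and $\mathcal V^\exists$. One is obtained with explicit variables and no negation. The other is obtained with one negation and no variables.

**Corollary 6.3 (Failure of preservation)** *Over dense unbounded linear time, some $\mathcal{HS}$ concept is preserved both under adding labels and under extending the labelled temporal structure, yet has no equivalent in $\mathcal V^+$ or in $\mathcal V^\exists$.*

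*Proof.* Let $\Theta$ have one tile, compatible with itself in both directions. The concept $H_\Theta$ has the preservation properties because it is equivalent to $C_\Theta$, whose first-order translation is existential and positive. Theorem 5.5 applies for every $k$. □

The analogues of the Lyndon and Łoś–Tarski theorems therefore fail for $\mathcal{HS}$ over these structures.

## 7. Related Works

The language $\mathcal{TL}$, and the comparison between explicit and implicit intervals studied here, come from Artale and Franconi (1998). Only their syntax and semantics are used; no proof above depends on their subsumption calculus. The variable-free notation is that of Halpern and Shoham (1991), and Bettini (1997) develops a Description Logic in this style. Venema (1990) establishes limits on the expressive power of interval modalities. The present results concern the further problem of recognizing the networks that do have a modal equivalent, and the size of that equivalent.

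The closest results are on *semantic acyclicity*, the question whether a conjunctive query has an acyclic equivalent. Without constraints it is NP-complete, by query minimization (Chandra & Merlin, 1977). Dalmau, Kolaitis and Vardi (2002) treat the corresponding question for treewidth and relate it to local consistency. Barceló, Gottlob and Pieris (2016) prove undecidability under full tuple-generating dependencies. Their dependencies can create a copy of the query from an acyclic one, a role played here by Lemma 3.5. Barceló, Figueira, Gottlob and Pieris (2020) also obtain undecidability under equality-generating dependencies. In those results the dependencies are part of the input. In Theorem 6.1 the input is one conjunctive concept, and the only background theory is the order of time.

Gottlob, Koch and Schulz (2006) show that every conjunctive query over node-labelled trees is equivalent to a union of acyclic queries, with an exponential upper bound on the cost. Thus a fixed ordered background need not make elimination difficult. In our setting labels belong to pairs of points, and the construction relies on this.

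For finite words, Kuperberg (2021) shows that monotonicity does not imply positive first-order definability, and that positive definability of a regular language is undecidable. Section 6 exhibits related phenomena for interval modalities, with a conjunctive query as the property to be defined.

Several ingredients of the proof are familiar. Order-preserving correspondences are a standard way to obtain grids in undecidability proofs for interval logics; see Bresolin et al. (2017) and the works cited there. Padding with dummy matches is a known way to replace a union of queries by a single query. The labelling $\mu_1$ uses twisted double covers, in the spirit of Cai, Fürer and Immerman (1992). Proposition 5.4 constructs, for $\mathcal V^+$, a depth-bounded form of the directed simulations of Kurtonina and de Rijke (1997). The step particular to this paper is Proposition 4.3: the mere failure of a finite pattern to occur produces the bits, the successor relation and the grid.

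## 8. Conclusions

Over dense unbounded linear time, normalization of $\mathcal{TL}$ concepts cannot be improved to a terminating procedure that finds a negation-free, variable-free form whenever one exists. Even when existence is promised, the output has no computable size bound. Allowing disjunction, features, homogeneity or universal temporal quantifiers in the output does not change this. Neither does allowing a propositionally complete non-temporal part together with existential temporal quantifiers.

Two questions are not settled here. The first is whether equivalence to an arbitrary $\mathcal{HS}$ concept is decidable for $\mathcal{TL}$ concepts. By Theorem 4.5, the plans $C_\Theta$ cannot answer it. The second is whether, for a fixed $k\ge2$, one can decide if $k$ variables per quantifier suffice.
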